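# The Price of Alternation: A Classification of Inertial Alternating Methods for Minimax Optimization under the Minty Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which choices of inertia make alternating gradient descent–ascent converge on smooth minimax problems satisfying the Minty condition. The answer covers linear time-invariant alternating methods with geometrically fading memory, including the double-inertial method of Shehu and Yao, negative momentum, alternating extrapolation and alternating optimism. It depends on three numbers computed from the coefficients: a *lead* $\ell$ and two *offsets* $\tau_1,\tau_2$.

A method can reach every accuracy on the Minty class if and only if $\ell>0$ and $\tau_1=\tau_2\in\mathbb Z$. Its complexity is then $\Theta(L^4D^4/\varepsilon^4)$, the square of the bound for simultaneous updates (Theorem 4.6). Here $L$ is the smoothness constant and $D$ is the initial distance to the Minty point. For every other method and every step size, there is a Minty game in dimension at most eight on which the residual never falls below a constant multiple of $LD$. If $\tau_1\ne\tau_2$, a single planar game defeats all small nonincreasing step-size schedules (Theorem 6.1).

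On convex–concave problems the offsets play no role. The complexity is $O(L^2D^2/\varepsilon^2)$ exactly when $\ell>0$, and the same condition gives the optimal linear rate under strong monotonicity (Theorem 5.1, Corollary 5.2).

**Keywords:** nonconvex–nonconcave minimax optimization; Minty variational inequality; alternating methods; inertia; lower bounds.

**Mathematics Subject Classification:** 90C26, 90C47, 65K15, 68Q25.

## 1 Introduction

### 1.1 Problem and motivation

We consider
$$\min_{x\in\mathbb R^{m_1}}\max_{y\in\mathbb R^{m_2}}H(x,y),\qquad F=F_H:=(\nabla_xH,-\nabla_yH),\tag{1}$$
and seek $z=(x,y)$ with $\|F(z)\|\le\varepsilon$. With $\hat z_k=2z_k-z_{k-1}$, the reflected gradient method [10] reads
$$x_{k+1}=x_k-\eta\nabla_xH(\hat x_k,\hat y_k),\qquad y_{k+1}=y_k+\eta\nabla_yH(\hat x_k,\hat y_k).\tag{2}$$
It is a form of the optimistic method, and it needs $O(\varepsilon^{-2})$ iterations under the Minty condition [3].

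In the second update, $\hat x_k$ is a forecast of $x_{k+1}$, which has already been computed. It is natural to use the true value instead. We prove that this one substitution changes the complexity to $\Theta(\varepsilon^{-4})$, and that no other fixed choice of inertia does better.

The question comes from Shehu and Yao [13], who combine alternating updates with six inertial parameters under the Minty condition. They assert an $O(\varepsilon^{-2})$ bound for arbitrary query and post-update inertia. We ask what the exact set of convergent parameters is, and what rate holds on it. The answer also corrects their assertion (Remark 4.8).

**Positioning.** Most of the theory of alternation assumes convexity and finds alternation beneficial. Bilinear games are treated in [2, 6, 19], and local rates in [18]. Lee, Cho and Yun [9] obtain the optimal strongly convex–strongly concave rate when both players extrapolate. Shugart, Wang and Altschuler [14] obtain that rate, and convex–concave convergence, for momentum $-1/2$. The cyclic block methods of [15, 17] assume a monotone operator.

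Under the Minty condition alone, convergence is known for simultaneous updates [3, 4] and for randomly selected blocks [11, 16]. The spurious cycles of [8] also attract extragradient; ours occur on problems that extragradient solves. We know of no earlier classification of alternating methods on the Minty class.

The scope is as follows. We treat unconstrained problems and, except in Proposition 6.2, exact gradients. The lower bounds concern time-invariant methods, in the spirit of [1]. Some such restriction is needed, since players who may pause can imitate simultaneous updates. On convex–concave problems we do not determine the exact complexity in the boundary case $\ell=0$.

### 1.2 The Minty variational inequality

**Definition 1.1 (Minty point).** A point $z^*$ is a Minty point of $H$ if
$$\langle F(z),z-z^*\rangle\ge0\qquad\text{for all }z.\tag{3}$$

For continuous $F$, letting $z\to z^*$ along lines gives $F(z^*)=0$. Every saddle point of a convex–concave function is a Minty point.

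Convexity gives each player an inequality of its own. Condition (3) controls only the sum of the two players' terms, evaluated at a common point. An alternating method evaluates them at different points, and our lower bounds exploit this.

### 1.3 Contributions

(i) **Classification.** We give a necessary and sufficient condition for finite complexity on the Minty class. We also find the worst-case residual, up to constants, for every step size and horizon (Theorem 4.6).

(ii) **An $\varepsilon^{-4}$ barrier.** The lower bound is uniform over bounded families of methods, so tuning the inertia to $\varepsilon$ within such a family does not help. The main tool turns a non-Minty game into a Minty game without changing the run in the original coordinates (Lemma A.4).

(iii) **Convex–concave problems.** The rates obtained for particular methods in [9, 14] hold for all methods with $\ell>0$ and fail for all methods with $\ell<0$ (Section 5).

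(iv) **Schedules and random turns.** Diminishing steps do not repair a method with $\tau_1\ne\tau_2$. Choosing the mover at random does repair alternating optimism (Section 6).

## 2 Preliminaries

Let $\mathcal M=\mathcal M(L,D)$ be the set of pairs $(H,z_0)$, in any dimension, such that $F$ is $L$-Lipschitz and has a Minty point within distance $D$ of $z_0$. Let $\mathcal C\subset\mathcal M$ consist of the convex–concave instances. We write $t_\pm=\max\{\pm t,0\}$.

**Definition 2.1 (Kernel and lead).** A kernel is a real sequence $(a_n)_{n\ge0}$ converging geometrically to a limit $\theta>0$. Its action on a sequence $(g_k)$ and its lead are
$$(a*g)_k=\sum_{j=0}^ka_{k-j}g_j,\qquad \ell(a)=\frac12+\sum_{n\ge0}\Big(\frac{a_n}{\theta}-1\Big).$$

For slowly varying gradients, the point $x_0-\eta(a*g)_k$ lies about $\ell(a)$ steps ahead of the midpoint of the $k$th plain gradient step (Lemma 4.1).

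## 3 Alternating inertial methods

**Definition 3.1.** An alternating inertial method consists of four kernels $a^{ij}$, $i,j\in\{1,2\}$, with $a^{11}_0=a^{12}_0=a^{22}_0=0$. For $k=0,1,\dots$ it computes
$$\begin{aligned}p_k&=z_0-\eta\big((a^{11}*g)_k,\ (a^{12}*h)_k\big),&g_k&=\nabla_xH(p_k),\\ q_k&=z_0-\eta\big((a^{21}*g)_k,\ (a^{22}*h)_k\big),&h_k&=-\nabla_yH(q_k).\end{aligned}\tag{4}$$
For some $\Lambda\ge2$ and $\rho=1-1/\Lambda$, we require:

(A1) *Fading memory:* $|a^{ij}_n-\theta_j|\le\Lambda\rho^{2n}$, where $\theta_1,\theta_2\in[1/\Lambda,\Lambda]$.

(A2) *Alternation:* $|a_0^{21}|,\ |a_1^{12}|,\ |a_1^{11}|\ge1/\Lambda$.

The first two bounds in (A2) say that each query reacts to the opponent's latest gradient. The third is used only to exclude very large steps. Our upper bounds do not use (A2).

**Definition 3.2 (Invariants).** With $\ell_{ij}=\ell(a^{ij})$, put
$$\ell=\ell_{12}+\ell_{21},\qquad\tau_1=\ell_{21}-\ell_{11},\qquad\tau_2=\ell_{22}-\ell_{12}.$$
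The method is *synchronized* if $\tau_1=\tau_2\in\mathbb Z$.

**Definition 3.3 (Complexity).** For $\mathcal P\in\{\mathcal M,\mathcal C\}$, let
$$\mathcal R_{\mathcal P}(\eta,K)=\sup_{(H,z_0)\in\mathcal P}\ \min_{0\le k<K}\|F(p_k)\|.$$
Let $\mathcal K_{\mathcal P}(\varepsilon)$ be the least $K$ such that $\mathcal R_{\mathcal P}(\eta,K)\le\varepsilon$ for some $\eta>0$, or $\infty$ if there is none.

**Example 3.4 (Double inertia).** With exact gradients, constant parameters and no nonsmooth terms, the method of [13] is
$$\begin{aligned}x_{k+1}&=x_k+\alpha_1\Delta^x_k-\eta\nabla_xH(x_k+\beta_1\Delta_k^x,\ y_k+\gamma_2\Delta_k^y),\\ y_{k+1}&=y_k+\alpha_2\Delta_k^y+\eta\nabla_yH(x_{k+1}+\gamma_1\Delta_{k+1}^x,\ y_k+\beta_2\Delta_k^y),\end{aligned}\tag{5}$$
where $\Delta_k=z_k-z_{k-1}$ and $\Delta_0=0$. It satisfies Definition 3.1 whenever $|\alpha_i|<1$ and $\beta_1,\gamma_1,\gamma_2\ne-1$.

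The kernel generating $x_k$ is $(1-\alpha_1^n)/(1-\alpha_1)$, with lead $-\frac12-\frac{\alpha_1}{1-\alpha_1}$. Extrapolating with coefficient $\beta$ adds $\beta$ to the lead, and advancing the index adds $1$. Hence
$$\ell=\gamma_1+\gamma_2-\frac{\alpha_1}{1-\alpha_1}-\frac{\alpha_2}{1-\alpha_2},\qquad\tau_1=1+\gamma_1-\beta_1,\qquad\tau_2=\beta_2-\gamma_2.\tag{6}$$

Alternating optimism is another example. It has $a^{11}=a^{12}=a^{22}=(0,2,1,1,\dots)$ and $a^{21}=(2,1,1,\dots)$.

**Table 1.** Orders of complexity proved below. Unlisted parameters are zero.

| Method | $\ell$ | $(\tau_1,\tau_2)$ | Convex–concave | Minty |
|---|---|---|---|---|
| $\alpha_i=-\frac12$ [14] | $2/3$ | $(1,0)$ | $\varepsilon^{-2}$ | $\infty$ |
| $\gamma_i>0$ (Alex-GDA [9]) | $\gamma_1+\gamma_2$ | $(1+\gamma_1,-\gamma_2)$ | $\varepsilon^{-2}$ | $\infty$ |
| Alternating optimism | $2$ | $(1,0)$ | $\varepsilon^{-2}$ | $\infty$ |
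| Alternating form of (2): $\beta_i=\gamma_2=1$ | $1$ | $(0,0)$ | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |
| $\alpha_i=\beta_i=\gamma_i=0.05$ [13] | $-1/190$ | $(1,0)$ | $\infty$ | $\infty$ |

## 4 Convergence analysis

Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\Lambda$. Constants $c_*,C_*$, and those in complexity orders, may also depend on $\ell,\tau_1,\tau_2$. All may change from line to line.

The substitution $(x,y)=(\sqrt{\theta_1}\,x',\sqrt{\theta_2}\,y')$ preserves (3) and convexity–concavity. It changes distances, residuals and curvature bounds only by constant factors. In proofs we therefore take $\theta_1=\theta_2=1$, and every kernel satisfies $|a_n-1|\le C\rho^{2n}$. We also take $z^*=0$ and $H(0)=0$. Put
$$G_k=(g_k,h_k),\qquad U_k=z_0-\eta\sum_{j<k}G_j,\qquad M_k=\frac{U_k+U_{k+1}}2,\qquad r_k=\eta L+\rho^k,$$
with $G_k=0$ for $k<0$.

**Lemma 4.1 (Slow variation).** *If $\eta L\le c$, then $\|G_{k+1}-G_k\|\le C\eta L\|G_k\|$ for $k\ge0$. For every kernel $a$,*
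$$x_0-\eta(a*g)_k=M_k^x-\eta\,\ell(a)g_k+O(\eta r_k\|G_k\|),\tag{7}$$
*and likewise for $y$. Moreover, for $w\in\{p_k,q_k,U_k\}$,*
$$\|w-U_k\|\le C\eta\|G_k\|,\qquad\|F(w)-G_k\|\le C\eta L\|G_k\|,\qquad\|G_k\|\le2L\|U_k\|.\tag{8}$$

*Proof.* Let $m_k=\sum_{n\ge0}\rho^n\|G_{k-n}\|$. Successive differences of a kernel are $O(\rho^{2n})$, so $p_k-p_{k-1}$ and $q_k-q_{k-1}$ are $O(\eta m_k)$. Thus $\|G_k-G_{k-1}\|\le C\eta Lm_k$ for $k\ge1$.

We claim that $m_k\le B\|G_k\|$ with $B=2/(1-\rho)$. This is clear for $k=0$. If it holds for $k-1$, then
$$m_k=\|G_k\|+\rho m_{k-1}\le(B-1)\|G_k\|+CB\eta L\,m_k,$$
which proves the claim when $CB\eta L\le1/B$. The first assertion follows.

The claim also gives $\|G_{k-n}\|\le B\rho^{-n}\|G_k\|$. Summing successive differences, we obtain
$$\|G_{k-n}-G_k\|\le C\rho^{-n}r_k\|G_k\|$$
for $n\le k$. For $n>k$ this holds because $\rho^{k-n}\ge1$.

Now $x_0-\eta(a*g)_k=M_k^x-\eta\sum_ne_ng_{k-n}$, where $e_0=a_0-\frac12$ and $e_n=a_n-1$ for $n\ge1$. Since $\sum_ne_n=\ell(a)$ and $e_n=O(\rho^{2n})$, we get (7). The bounds (8) follow from (7), Lipschitz continuity and $F(0)=0$. $\square$

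The next lemma perturbs the squared distance by a multiple of the payoff. For plain alternation on bilinear games, this is the conserved energy of [2].

**Lemma 4.2 (Energy identity).** *Let $a,b$ be kernels, and put*
$$w_k=z_0-\eta\big((a*g)_k,(b*h)_k\big),\qquad E_k=\|U_k\|^2-\eta\big(\ell(a)-\ell(b)\big)H(U_k).$$
*If $\eta L\le c$, then $\frac12\|U_k\|^2\le E_k\le\frac32\|U_k\|^2$ and*
$$E_{k+1}-E_k=-2\eta\langle G_k,w_k\rangle-\eta^2\big(\ell(a)+\ell(b)+O(r_k)\big)\|G_k\|^2.\tag{9}$$

*Proof.* The first claim follows from $|H(z)|\le\frac L2\|z\|^2$. We have $\|U_{k+1}\|^2-\|U_k\|^2=-2\eta\langle G_k,M_k\rangle$, and by (7) this equals
$$-2\eta\langle G_k,w_k\rangle-2\eta^2\big(\ell(a)\|g_k\|^2+\ell(b)\|h_k\|^2\big)+O(\eta^2r_k\|G_k\|^2).$$
Smoothness and (8) give
$$H(U_{k+1})-H(U_k)=-\eta\big(\|g_k\|^2-\|h_k\|^2\big)+O(\eta^2L\|G_k\|^2).$$
Combining the two displays proves (9). $\square$

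**Proposition 4.3 (Upper bound).** *If the method is synchronized, $\ell>0$ and $\eta L\le c_*$, then*
$$\mathcal R_{\mathcal M}(\eta,K)\le C_*\Big(\eta L^2D+\frac D{\eta\sqrt K}\Big).$$

*Proof.* Let $\tau=\tau_1=\tau_2$, $i=\tau_+$ and $j=\tau_-$. Note that $|\tau|\le C$. By Lemma 4.1, up to errors $O(\eta r_k\|G_k\|)$,
$$p_{k+i}=M_k-\eta\big((i+\ell_{11})g_k,(i+\ell_{12})h_k\big),\qquad q_{k+j}=M_k-\eta\big((j+\ell_{21})g_k,(j+\ell_{22})h_k\big).$$
The two right-hand sides coincide.

Put $A_k=\langle g_k,p_k^x\rangle$ and $B_k=\langle h_k,q_k^y\rangle$. The function $z\mapsto\langle\nabla_yH(z),y\rangle$ is $2LR$-Lipschitz on the ball of radius $R$. Hence (3), applied at $p_{k+i}$, gives
$$A_{k+i}+B_{k+j}\ge-C\eta Lr_k\|U_k\|\|G_k\|.\tag{10}$$

Apply Lemma 4.2 with $w_k=(p_k^x,q_k^y)$. Then $\langle G_k,w_k\rangle=A_k+B_k$, and synchronization gives $\ell_{11}+\ell_{22}=\ell$. By (8), we may assume that $\|G_k\|\ge C_*\eta L^2D$ for all $k<K$, with $C_*$ large.

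Suppose that $1\le n\le K$ and $\|U_k\|\le2D$ for all $k<n$. Sum (9) over $k<n$, shift indices, and use (10). The shift creates at most $2|\tau|$ boundary terms $A_k$ or $B_k$. Each is $O(LD^2)$, since $\|U_{k+1}\|\le(1+2\eta L)\|U_k\|$. The terms containing $\rho^k$ sum to $O(\eta^2L^2D^2)$. Therefore
$$E_n\le E_0+C\eta LD^2+\eta^2\sum_{k<n}\|G_k\|\Big(C\eta L^2D-\frac\ell2\|G_k\|\Big)\le2D^2-\frac{\ell\eta^2}4\sum_{k<n}\|G_k\|^2.$$
In particular $\|U_n\|\le2D$. By induction the display holds for $n=K$, and (8) completes the proof. $\square$

### 4.1 Lower bounds for the Minty class

**Lemma 4.4 (Quadratic instances).** *There is $C_0=C_0(\Lambda)$ such that $\mathcal R_{\mathcal C}(\eta,K)\ge cLD$ whenever $\eta L\ge C_0$. For all $\eta$ and $K$,*
$$\mathcal R_{\mathcal C}(\eta,K)\ge cD\min\{L,\ \eta^{-1}K^{-e}\}\qquad\text{with }e=\tfrac12.$$
*If $\ell=0$, one may take $e=\frac13$. If $\ell<0$, one may take $e=0$, with $c_*$ in place of $c$.*

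*Proof.* For $H=\frac L2(x^2-y^2)$ and $z_0=(D,0)$, we have $p^x_k=D-\eta L\sum_{n=1}^ka_n^{11}p^x_{k-n}$. If $|p_j^x|\ge B|p^x_{j-1}|$ for $1\le j<k$, where $B>1$, then
$$|p_k^x|\ge\Big[\eta L\Big(|a_1^{11}|-\frac C{B-1}\Big)-1\Big]|p^x_{k-1}|.$$
Choose $B$, and then $C_0$, large enough that the bracket is at least $B$. By induction $|p_k^x|\ge B^kD$.

Next take $H=\lambda xy$, $\|z_0\|=D$ and $w_k=(q_k^x,p_k^y)$. Then $\langle G_k,w_k\rangle=0$. For $\eta\lambda\le c$, (8) and (9) give
$$E_{k+1}\ge\Big(1-C\eta^2\lambda^2\big[(\ell+C\eta\lambda)_++\rho^k\big]\Big)E_k.$$
Let $\lambda$ be a small constant multiple of $\min\{L,\eta^{-1}K^{-e}\}$. In each of the three cases the subtracted terms sum to at most $\frac12$ over $k<K$. Hence $E_k\ge E_0/2$ and $\|F(p_k)\|=\lambda\|p_k\|\ge c\lambda D$. $\square$

**Proposition 4.5 (Residual floor).** *For every method and every $\eta\le C_0/L$, there is a $C^\infty$ instance in $\mathcal M$, of total dimension at most eight, on which the run is bounded and*
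$$\inf_{k\ge0}\|F(p_k)\|\ge cLD\,\frac{\eta L}{\eta L+\ell_+}.$$
*If the method is not synchronized, there is such an instance with $\inf_k\|F(p_k)\|\ge c_*LD$. For method (5), both bounds also hold with $z_k$ in place of $p_k$.*

The proof is in Appendix A.

### 4.2 The classification

**Theorem 4.6 (Complexity on the Minty class).** *For every alternating inertial method, every $\eta>0$ and every $K\ge1$,*
$$\mathcal R_{\mathcal M}(\eta,K)\ge cLD\min\Big\{1,\ \eta L+\frac1{\eta L\sqrt K}\Big\}.\tag{11}$$
*Moreover, for $\varepsilon\le c_*LD$:*

(i) *If $\ell>0$ and $\tau_1=\tau_2\in\mathbb Z$, the reverse of (11) holds with $C_*$ in place of $c$, and*
$$\mathcal K_{\mathcal M}(\varepsilon)=\Theta\big(L^4D^4/\varepsilon^4\big).$$

(ii) *Otherwise $\mathcal R_{\mathcal M}(\eta,K)\ge c_*LD$ for all $\eta$ and $K$, and $\mathcal K_{\mathcal M}(\varepsilon)=\infty$.*

*Proof.* Since $\ell_+\le C$, Lemma 4.4 and Proposition 4.5 give (11). They also give (ii), using the first bound of Proposition 4.5 when $\ell\le0$ and the second when the method is not synchronized.

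The upper bound in (i) follows from Proposition 4.3 and $\|F(p_0)\|\le LD$. The right-hand side of (11) is always at least $cLDK^{-1/4}$, and it has this order when $\eta L=K^{-1/4}$. $\square$

**Corollary 4.7 (Double inertia).** *Let $\alpha_i\in[0,1)$ and $\beta_i,\gamma_i\in[0,1]$. Method (5) can reach every accuracy on $\mathcal M$ if and only if*
$$\gamma_1+\gamma_2>\frac{\alpha_1}{1-\alpha_1}+\frac{\alpha_2}{1-\alpha_2}$$
*and either $(\beta_1,\gamma_1,\beta_2)=(1,0,\gamma_2)$ or $(\beta_2,\gamma_2,\beta_1)=(1,0,\gamma_1)$. In particular, no choice in $[0,1)^6$ does so.*

*Proof.* By (6), $\tau_1\in[0,2]$ and $\tau_2\in[-1,1]$. The two alternatives correspond to the common values $0$ and $1$. $\square$

**Remark 4.8 (Relation to [13]).** Theorem 4.8 of [13] asserts an $O(1/K)$ squared residual at a fixed small step, for $\alpha_i=0$ and all $\beta_i,\gamma_i\in[0,1]$. With one summand its estimator is exact. Our runs are bounded, so constraints to large balls centred at $z^*$ are inactive. Proposition 4.5 therefore gives a counterexample for every constant choice of these parameters. The error is in the proof of Lemma 4.5 there, where the negative sum $-c\sum_k\mathbb E\|z_{k+1}-z^*\|^2$ is dropped from the smaller side of an inequality.

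## 5 Convex–concave problems and linear convergence

Let $H$ be $\mu$-strongly convex–strongly concave, with $\mu\ge0$; equivalently, $F$ is $\mu$-strongly monotone. For $\mu>0$ put $\kappa=L/\mu$. As in [9, 14], we use convexity separately in each block.

**Theorem 5.1.** *For such instances in $\mathcal C(L,D)$ the following hold.*

(i) *If $\ell>0$ and $\eta L\le c_*$, then*
$$\sum_{k\ge0}\|F(p_k)\|^2\le\frac{C_*D^2}{\eta^2},\qquad\|p_k-z^*\|^2\le C(1-c\eta\mu)^kD^2.$$

(ii) *For any $\ell$, the second bound holds when $\eta\le c\mu/L^2$.*

(iii) *If $\ell<0$ and $\kappa$ is sufficiently large, then for every $\eta$ some quadratic instance has $\|p_k-z^*\|^2\ge c(1-C_*\kappa^{-2})^kD^2$ for all $k$.*

*Proof.* Use Lemma 4.2 with $w=(q^x,p^y)$, omitting the index $k$. Convexity, concavity and smoothness give
$$\langle g,p^x\rangle\ge H(p)-H(0,p^y),\qquad\langle g,q^x-p^x\rangle\ge H(w)-H(p)-\tfrac L2\|q^x-p^x\|^2,$$
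$$\langle h,q^y\rangle\ge H(q^x,0)-H(q),\qquad\langle h,p^y-q^y\rangle\ge H(q)-H(w)-\tfrac L2\|q^y-p^y\|^2.$$
Adding these inequalities and using (8),
$$\langle G,w\rangle\ge H(q^x,0)-H(0,p^y)-\tfrac L2\|p-q\|^2\ge\tfrac\mu2\|w\|^2-C\eta^2L\|G\|^2.$$
For $\eta L\le c$ we have $\|w_k\|^2\ge E_k/2$. Hence (9) becomes
$$E_{k+1}\le\Big(1-\frac{\eta\mu}2+C\eta^2L^2\rho^k\Big)E_k-\eta^2(\ell-C\eta L)\|G_k\|^2.\tag{12}$$

In case (i), $\ell-C\eta L\ge\ell/2$. Since $\sum_k\rho^k<\infty$, iterating gives $E_k\le C(1-\eta\mu/2)^kE_0$. Summing (12) then bounds $\sum_k\|G_k\|^2$. In case (ii), (12) and (8) give $E_{k+1}\le(1-\eta\mu/2+C\eta^2L^2)E_k\le(1-\eta\mu/4)E_k$. In both cases (8) transfers the bounds to $p_k$.

For (iii), the first instance of Lemma 4.4 handles $\eta L\ge C_0$. Otherwise take $H=\frac\mu2(x^2-y^2)+\lambda xy$ and $\|z_0\|=D$, where $\lambda=c_*L\ge\mu$ and $c_*$ is small. Here $\langle G_k,w_k\rangle=\mu\langle p_k,q_k\rangle\le C\mu E_k$, and $\|G_k\|^2$ is comparable to $\lambda^2E_k$. By (9),
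$$E_{k+1}\ge\big(1-C\eta\mu+c|\ell|\eta^2\lambda^2-C\eta^2\lambda^2\rho^k\big)E_k.$$
The first three terms sum to at least $1-C_*\kappa^{-2}$ for every $\eta$. The last is small and summable, so it costs only a constant factor. $\square$

Combining part (i) with Lemma 4.4 gives the following.

**Corollary 5.2.** *For $\varepsilon\le c_*LD$, the complexity $\mathcal K_{\mathcal C}(\varepsilon)$ is $\Theta(L^2D^2/\varepsilon^2)$ if $\ell>0$, is $\Omega(L^3D^3/\varepsilon^3)$ if $\ell=0$, and is infinite if $\ell<0$.*

**Remark 5.3 (Comparison).** Part (i) gives $O(\kappa\log(1/\varepsilon))$ iterations. It covers every momentum in $(-1,0)$, even if only one player uses it; [14] proves the case $\alpha_1=\alpha_2=-\frac12$, with explicit constants. For Alex-GDA it requires only $\gamma_1+\gamma_2>0$. In [9] this threshold is established for bilinear games, while the nonlinear theorem, which tracks block condition numbers, assumes $\gamma_1,\gamma_2>0$.

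Parts (ii) and (iii) settle the smooth unconstrained case of [13, Remark 5.8(ii)]. With $\beta=\gamma=0$, every fixed $\alpha\in(0,1)$ converges linearly at a suitable step, and its best worst-case rate is $1-\Theta(\kappa^{-2})$.

## 6 Step-size schedules and random turns

The instances of Proposition 4.5 depend on $\eta$. When $\tau_1\ne\tau_2$, this dependence can be removed. This case includes every method that takes its gradients at $(x_k,y_k)$ and $(x_{k+1},y_k)$, since then $(\tau_1,\tau_2)=(1,0)$. To run (4) with a schedule $(\eta_k)$, replace each $\eta G_j$ by $\eta_jG_j$.

**Theorem 6.1 (One planar game).** *Suppose $\tau_1\ne\tau_2$. There are a $C^\infty$ game on $\mathbb R\times\mathbb R$ satisfying (3), a starting point, and constants $\bar\eta,c_*>0$ with the following property. For every positive nonincreasing schedule with $\eta_0\le\bar\eta$, the run stays in a fixed ball and $\inf_k\|F(p_k)\|\ge c_*$.*

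The proof computes the discretization drift, as in [12], and averages it over a circle.

*Proof.* In this proof all constants may depend on the method.

*Step 1 (the game).* Let $\operatorname{av}$ denote the angular average over the circle $\|z\|^2=2$, on which $u:=xy=\sin2\vartheta$. We choose a smooth $f:\mathbb R\to(0,\infty)$ with
$$\operatorname{av}\big[(\tau_1-\tau_2)uf'(u)+\ell f(u)\big]<0.\tag{13}$$
The ratio $\operatorname{av}(uf')/\operatorname{av}(f)$ equals $2n$ for $f=u^{2n}$. It equals $-(2n+2)$ for $f=u^{2n}(1-u^2)$, because $\operatorname{av}(u^{2n+2})=\frac{2n+1}{2n+2}\operatorname{av}(u^{2n})$. One of these satisfies (13) for large $n$. Add a small positive constant, and extend from $[-1,1]$ to a positive smooth function.

Let $\psi$ be smooth and zero on $[-2,2]$, with $t\psi'(t)>0$ elsewhere. Define
$$H(x,y)=\int_0^{xy}f(t)\,dt+\psi(x)-\psi(y).$$
Then $\langle F(z),z\rangle=x\psi'(x)+y\psi'(y)\ge0$. On the square $[-2,2]^2$ we have $F=f(xy)\,(y,-x)$. Thus the origin is a Minty point and the only zero of $F$. Start on the circle.

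*Step 2 (expansion).* Put $U_k=z_0-\sum_{j<k}\eta_jG_j$. While this sequence stays in the ball of radius $5$, induction over the queries shows that they lie within $O(\bar\eta)$ of it. Hence $G_k=F(U_k)+O(\bar\eta)$. Since $\langle F(z),z\rangle\ge c$ for $4\le\|z\|\le5$, the sequence never leaves that ball when $\bar\eta$ is small.

Set $\eta_j=0$ for $j<0$, and let $d_k=\sum_{n\ge0}\rho^n|\eta_{k-n}-\eta_{k-n-1}|$. Then $\sum_kd_k=O(\bar\eta)$ and $|\eta_{k-n}-\eta_k|\le\rho^{-n}d_k$. Summing query increments gives $\|G_{k-n}-G_k\|\le C\rho^{-n}(\eta_k+d_k)$ for $n\le k$. Consequently
$$\|\eta_{k-n}G_{k-n}-\eta_kG_k\|\le C\rho^{-n}(\eta_k^2+d_k)\qquad(n\ge0).$$
So (7) holds with $\eta_k$ in place of $\eta$ and with error $O(\eta_k^2+d_k)$. By Taylor's formula,
$$G_k=F(U_k)-\eta_kY(U_k)+O(\eta_k^2+d_k),\qquad Y^i=\sum_j\big(\ell_{ij}+\tfrac12\big)F^j\,\partial_jF^i.$$
Inside the square this gives $\|U_{k+1}\|^2-\|U_k\|^2=\eta_k^2Q(U_k)+O(\eta_k^3+d_k)$, where
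$$Q=\|F\|^2+2\langle Y,z\rangle=-2f\big[uf'\,(\tau_1y^2-\tau_2x^2)+f\,(\ell_{12}x^2+\ell_{21}y^2)\big].$$

*Step 3 (barrier).* By the symmetry $x\leftrightarrow y$, both $x^2$ and $y^2$ may be replaced by $1$ in $\operatorname{av}(Q/f)$. This average is therefore positive by (13). Choose a periodic function $S(\vartheta)$ with $S'=\operatorname{av}(Q/f)-Q/f$ on the circle. Then $Q+fS'\ge c$ on a fixed annulus around the circle, contained in the square.

In this annulus the angle of $U_k$ advances by $\eta_kf+O(\eta_k^2+d_k)$. Hence $W_k=\|U_k\|^2+\eta_kS(\vartheta(U_k))$ satisfies
$$W_{k+1}-W_k=\eta_k^2(Q+fS')+O(\eta_k^3+d_k+d_{k+1})\ge-C(d_k+d_{k+1}).$$
During any stay in the annulus, $\|U_k\|^2$ can therefore decrease by at most $O(\bar\eta)$. Individual steps are also $O(\bar\eta)$. For small $\bar\eta$ the run never reaches the inner boundary, so it stays in a compact set on which $F\ne0$. $\square$

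The failure comes from the fixed order of play. To show this, let $H=\frac1N\sum_jH_j$, where each $F_j=F_{H_j}$ is $L$-Lipschitz. Keep a SAGA table [5] with entries $T_j=(T_j^1,T_j^2)$ and mean $\bar T$. At each step draw a player $i$ and a component $j$ uniformly and independently, and set, in this order,
$$v=F_j^i(z)-T_j^i,\qquad z^i\leftarrow z^i-\eta\big(\bar T^i+(1+\tfrac1N)v\big),\qquad T_j^i\leftarrow T_j^i+v.$$
Initialize $T_j=F_j(z_0)$; for $N=1$ the zero table is also allowed. With $N=1$, the zero table and strictly alternating turns, this rule is alternating optimism, which fails by Theorem 6.1.

**Proposition 6.2 (Random turns).** *If $(H,z_0)\in\mathcal M$ and $\eta\le1/(18NL)$, then $\sum_{k\ge0}\mathbb E\|F(z_k)\|^2\le16D^2/\eta^2$.*

*Proof.* Write $F=F(z)$, $U=z+\eta\bar T$, $e=F-\bar T$ and $\Gamma=\frac1N\sum_j\|F_j(z)-T_j\|^2\ge\|e\|^2$. A step changes $U^i$ by $-\eta(\bar T^i+v)$. Conditionally on the past, (3) gives
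$$\mathbb E\|U^+\|^2-\|U\|^2\le-\eta^2\langle F,F-e\rangle+\frac{\eta^2}2\big(\|F\|^2+\Gamma-\|e\|^2\big)\le-\frac{\eta^2}4\|F\|^2+\eta^2\Gamma.$$
Also $\mathbb E\|z^+-z\|^2\le\eta^2(\|F\|^2+2\Gamma)$. Each table block is refreshed with probability $1/(2N)$, so Young's inequality yields
$$\mathbb E\Gamma^+\le\Big(1-\frac1{4N}\Big)\Gamma+5NL^2\eta^2\big(\|F\|^2+2\Gamma\big).$$
Thus $\|U\|^2+8N\eta^2\Gamma$ decreases in expectation by at least $\eta^2\|F\|^2/8$. Its initial value is at most $2D^2$. $\square$

This argument is standard, and $\varepsilon^{-2}$ rates for randomized block methods are known [11, 16]. We include it for the contrast with Theorem 6.1. It also recovers, without constraints, the $O(N+N^2L^2D^2/\varepsilon^2)$ bound sought in [13].

## 7 Conclusion

The lead decides whether an alternating inertial method attains the usual rates on convex–concave problems. On the Minty class the method must also be synchronized, and even then alternation squares the complexity.

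Three questions remain open here: the upper bounds in the presence of proximal terms, the best rate when the memory parameter $\Lambda$ grows with $1/\varepsilon$, and the classification for more than two blocks.

## A The hard instances

This appendix proves Proposition 4.5. We first find a quadratic game on which the run approaches a cycle; polygonal cycles are also used in [7], for the heavy-ball method. We then separate the two players' query sets. Finally we add one coordinate per player, which restores the Minty condition without disturbing the cycle.

Until the final rescaling, $\eta=1$. We identify $\mathbb C$ with $\mathbb R^2$ and put $\omega=2\pi/P$, where $P$ is a sufficiently large integer.

**Lemma A.1 (A rotating run).** *There are real numbers $\lambda=\omega+O(\omega^2)$ and $\nu=-\ell\omega^2/2+O(\omega^3)$, and a starting point $w_0=(u_0,v_0)$, with the following property. On the game*
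$$\min_{u\in\mathbb C}\max_{v\in\mathbb C}\ \lambda\operatorname{Re}(\bar uv)+\frac\nu2\big(|u|^2-|v|^2\big),$$
*the run satisfies, for every kernel $a$,*
$$\begin{aligned}u_0-(a*g)_k&=u_*e^{\mathrm i\omega(k+\ell(a))}+O(\omega^2+\omega\rho^k),\\ v_0-(a*h)_k&=v_*e^{\mathrm i\omega(k+\ell(a))}+O(\omega^2+\omega\rho^k).\end{aligned}\tag{14}$$
*Here $u_*,v_*$ do not depend on $a$ and have modulus $1+O(\omega)$.*

*Proof.* For a kernel $a$, define
$$A(\xi)=(1-\xi)\sum_na_n\xi^n=1+(1-\xi)\sum_n(a_n-1)\xi^n.$$
The last expression is holomorphic for $|\xi|<\rho^{-2}$. It and its derivative are $O(1)$ on $|\xi|\le1/\rho$. At $\xi_0=e^{-\mathrm i\omega}$,
$$B(a):=\frac{\mathrm i\omega A(\xi_0)}{1-\xi_0}=1+\mathrm i\omega\ell(a)+O(\omega^2).\tag{15}$$
Write $A_{ij},B_{ij}$ for these quantities when $a=a^{ij}$. By (4), the series $\hat G=(\hat g,\hat h)=\sum_kG_k\xi^k$ satisfies
$$T(\xi)\hat G(\xi)=T(1)w_0,\qquad T(\xi)=\begin{pmatrix}1-\xi+\nu A_{11}&\lambda A_{12}\\-\lambda A_{21}&1-\xi+\nu A_{22}\end{pmatrix}.$$

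*Choice of the game.* Put $\nu=t\omega^2$ with $t$ real and bounded. The equation $\det T(\xi_0)=0$ becomes
$$\frac{\lambda^2}{\omega^2}=\frac{(1-\mathrm it\omega B_{11})(1-\mathrm it\omega B_{22})}{B_{12}B_{21}}=1-\mathrm i\omega(2t+\ell)+O(\omega^2).$$
By the intermediate value theorem, the right-hand side is real for some $t=-\ell/2+O(\omega)$. This determines $\nu$ and $\lambda>0$.

On $|\xi|\le1/\rho$, the function $\det T-(1-\xi)^2$ and its derivative are $O(\omega^2)$. By Rouché's theorem, $\det T$ has exactly two zeros there. Its coefficients are real, so these are the simple zeros $\xi_0$ and $\bar\xi_0$.

*Choice of the start.* Choose $w_0$ so that $T(1)w_0$ is the second column of $T(\bar\xi_0)$, which is $\omega(1,-\mathrm i)^\top+O(\omega^2)$. Then $\hat G$ has no pole at $\bar\xi_0$. At $\xi_0$ we have
$$\operatorname{adj}T=\omega\begin{pmatrix}\mathrm i&-1\\1&\mathrm i\end{pmatrix}+O(\omega^2),\qquad(\det T)'=-2\mathrm i\omega+O(\omega^2).$$
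The residue of $\hat G$ at $\xi_0$ is therefore $(\varrho_1,\varrho_2)=\omega(-1,\mathrm i)+O(\omega^2)$.

*The run.* The sequence $u_0-(a*g)_k$ has generating function $(u_0-A\hat g)/(1-\xi)$. This is regular at $1$, because $\hat G(1)=w_0$. Move the contour in Cauchy's coefficient formula to $|\xi|=1/\rho$. On that circle $\hat g=O(\omega)$, and the term $u_0\xi^{-k-1}/(1-\xi)$ integrates to zero. Hence
$$u_0-(a*g)_k=\varrho_1\frac{A(\xi_0)}{1-\xi_0}\xi_0^{-k-1}+O(\omega\rho^k).$$
By (15), this is (14) with $u_*=\varrho_1/(\mathrm i\omega\xi_0)$. The same argument applies to $v$. $\square$

**Definition A.2 (Trap).** Let $0<s\le\omega$ and $\sigma\le C\omega^2$. An $(s,\sigma)$-trap is a $C^\infty$ game $V=V_0+V_1$ in a variable $w$ of dimension at most six, with a starting point and an integer $k_0\ge1$, such that:

(T1) The origin is a Minty point of $V_0$. Everywhere, $\|\nabla^2V_0\|,\|\nabla^2V_1\|\le C\omega$, $\|\nabla V_1\|\le C\omega^2$, and $|V_1(w)|+|\langle F_{V_1}(w),w\rangle|\le\sigma$.

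(T2) All queries of the run on $V$ have norm at most $2$, and $\|F_V(p_k)\|\ge\omega$ for all $k$.

(T3) $\|p_j-q_k\|\ge s$ for all $j,k\ge k_0$.

**Lemma A.3 (Existence of traps).**

(a) *If the method is not synchronized and $P\ge C_*$, there is a trap with $s=c_*\omega$, $\sigma=C\omega^2$ and $k_0\le C_*$.*

(b) *There is an integer $d=d(\Lambda)$ such that, for every method and every large multiple $P$ of $d$, there is a trap with $s=c\omega^2$, $\sigma=C(\ell_+\omega^2+\omega^3)$ and $k_0\le C$.*

*Proof.* Use the data of Lemma A.1, and set
$$V_0=\lambda\operatorname{Re}(\bar uv)+\frac{\nu_+}2\big(|u|^2-|v|^2\big),\qquad V_1=-\frac{\nu_-}2\big(|u|^2-|v|^2\big)\chi_0(u,v),$$
where $\chi_0$ is a fixed compactly supported cutoff equal to $1$ on the ball of radius $3$. The queries in (14) have norm $\sqrt2+O(\omega)$, so the cutoff does not affect the run. Since $\nu_-\le C(\ell_+\omega^2+\omega^3)$, (T1) and (T2) hold with $\sigma$ as in (b). For $j,k\ge k_0$, (14) gives
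$$|p_j^u-q_k^u|\ge c\omega\operatorname{dist}(k-j+\tau_1,P\mathbb Z)-C\omega(\omega+\rho^{k_0}),\tag{16}$$
and the same bound holds for $v$ with $\tau_2$.

(a) Either one offset is not an integer, or the offsets are distinct integers. In both cases, once $P>|\tau_1-\tau_2|$, at least one of the two distances is at least $c_*$ for every $j,k$. Taking $k_0$ and $P$ large proves (T3).

(b) Let $\tau$ be an integer nearest to $\tau_1$. If $j\not\equiv k+\tau\pmod P$, then (16) already gives a separation $c\omega$ for large $k_0$. We separate the remaining pairs with one rapidly oscillating coordinate.

*Choice of frequency.* Define
$$\Pi(\xi)=\begin{cases}A_{21}(\xi)-\xi^{-\tau}A_{11}(\xi),&\tau\le0,\\A_{12}(\xi)-\xi^{\tau}A_{22}(\xi),&\tau\ge1.\end{cases}$$
In the first case $\Pi(0)=a_0^{21}$, and in the second $\Pi'(0)=a_1^{12}$. By (A2) and Cauchy's estimate, $\max_{|\xi|=1}|\Pi|\ge c$. Also $|\Pi'|\le C$ on the unit circle, and $\Pi(1)=0$. For a suitable $d=d(\Lambda)$, there is therefore a $d$th root of unity $\zeta\ne1$ with $|\Pi(\zeta)|\ge c$.

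*The extra coordinate.* Suppose first that $\tau\le0$. Define
$$\vartheta(u)=\omega^{-1}\arg(u/u_*)-\ell_{11}\in\mathbb R/P\mathbb Z.$$
By (14), there is $k_1\le C$ such that $\vartheta(p_k^u)$ is within $\frac14$ of $k$ for all $k\ge k_1$. Choose a closed interval $I\subset(\frac14,\frac34)$ of length $c$ that avoids the fractional parts of $\vartheta(p_k^u)$ for $k<k_1$.

Let $\Theta:\mathbb R\to\mathbb C$ be smooth and locally constant outside $I+\mathbb Z$, with $|\Theta|\le1$, $|\Theta'|+|\Theta''|\le C$, $\Theta(0)=1$ and $\Theta(t+1)=\zeta^{-1}\Theta(t)$. It is $P$-periodic because $d$ divides $P$. Give the minimizing player a new variable $e\in\mathbb C$, starting at $0$, and add to $V_1$ the term
$$\omega^2\chi_1(|u|)\,\chi_2(|e|/\omega)\operatorname{Re}\big(\bar e\,\Theta(\vartheta(u))\big).\tag{17}$$
Here $\chi_1,\chi_2$ are fixed smooth cutoffs. The first equals $1$ on $[\frac12,2]$ and is supported in $[\frac14,4]$. The second equals $1$ on $[0,1]$ and vanishes beyond $2$.

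The $r$th derivatives of (17) are $O(\omega^{3-r})$ for $r=0,1,2$. Since $\vartheta$ is constant along rays and $|e|\le2\omega$ on the support, its contribution to $\langle F_{V_1}(w),w\rangle$ is $O(\omega^3)$. Thus (T1) is preserved.

The term (17) does not depend on $v$, and its $u$-gradient vanishes at every $p_k$. The run in $(u,v)$ is therefore unchanged. As long as $|p_k^e|<\omega$, the $e$-gradient at $p_k$ has modulus at most $\omega^2$, and it equals $\omega^2\zeta^{-k}$ for $k\ge k_1$. Convolving this sequence with a kernel $a$ gives
$$\omega^2\Big(b_0+\frac{A(\zeta)}{1-\zeta}\zeta^{-k}+O(\rho^k)\Big),$$
where $b_0=O(1)$ does not depend on $a$. By induction all $e$-coordinates are $O(\omega^2)$, so this formula holds for all $k$, and (T2) is preserved. If $j\equiv k+\tau\pmod P$ and $j,k\ge k_0$, then
$$|p_j^e-q_k^e|\ge\omega^2\Big(\frac{|\Pi(\zeta)|}{|1-\zeta|}-C\rho^{k_0}\Big)\ge c\omega^2$$
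for a large constant $k_0$. This proves (T3).

If $\tau\ge1$, give $e$ to the maximizing player and reverse the sign of (17). Use $v$, $v_*$, $\ell_{22}$ and the queries $q_k$ in its definition. The kernels acting on the $e$-gradients are now $a^{12}$ and $a^{22}$, and the same calculation applies with the second form of $\Pi$. $\square$

**Lemma A.4 (Minty completion).** *Given an $(s,\sigma)$-trap with $k_0\omega\le c$, there is a $C^\infty$ game $H$, with one additional real coordinate per player, such that:*

(i) *the origin is a Minty point of $H$, and $\|\nabla^2H\|\le C\omega$;*

(ii) *from a starting point of norm at most $C(1+\sigma/(\omega s))$, the run on $H$ is bounded, its $w$-part is the run on $V$, and $\|F_H(p_k)\|\ge\omega$ for all $k$.*

*In this lemma the constants $C$ may also depend on $k_0$.*

The new coordinates carry a pull towards the origin. At each player's queries, that pull acts only on the opponent.

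*Proof. A separating function.* Mollify, at scale $s/4$, the indicator of the $s/2$-neighbourhood of $\{q_k:k\ge k_0\}$. By (T3), the result equals $0$ at $p_k$ and $1$ at $q_k$ for $k\ge k_0$. Compose it with a smooth step from $-1$ to $1$, whose transition occupies a closed subinterval of $(0,1)$ of length $c/k_0$ avoiding the values at the first $2k_0$ queries. We obtain a smooth function $b$ with
$$|b|\le1,\qquad\|\nabla b\|\le C/s,\qquad\|\nabla^2b\|\le C/s^2,$$
$$b(p_k)=-1,\qquad b(q_k)=1\qquad(k\ge k_0).$$
Its gradient vanishes at *every* query and outside the ball of radius $3$.

*The game.* Put $\delta=\omega s$ and $R=C_1(1+\sigma/\delta)$, with $C_1$ large. Choose smooth scalar functions as follows.

- $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[\frac32,\infty)$.
- $\psi(t)=t$ on $[-s,s]$, $\psi$ is supported in $[-4s,4s]$, $|\psi'|\le1$ and $|\psi''|\le C/s$.
- $\phi'(t)=1$ for $|t-R|\le R/8$, and $\phi'(t)=t/R$ for $|t-R|\ge R/4$. Elsewhere $\phi'$ lies between these two values, and $|\phi''|\le C/R$. In particular $t\phi'(t)\ge3t^2/(4R)$.

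Give $t_1$ to the minimizing player and $t_2$ to the maximizing player. With $S=t_1+t_2$ and $Z=t_1-t_2$, define
$$H=V_0(w)+\chi(S/R)V_1(w)+\delta\big(\phi(t_1)-\phi(t_2)\big)+\delta\,\psi(S-2R)\,b(w).\tag{18}$$
Each term has Hessian $O(\omega)$; for the last, this uses $\delta/s=\omega$.

*The Minty condition.* Consider the contributions of the four terms to $\langle F_H(z),z\rangle$. The first is nonnegative. The third is at least
$$\frac{3\delta}{8R}(S^2+Z^2)=\frac\delta{24R}(S^2+Z^2)+\frac\delta{3R}(S^2+Z^2).\tag{19}$$

The second contribution vanishes unless $S\ge R$, and it is at least $-C\sigma(1+|Z|/R)$. For $S\ge R$, the first summand in (19) is at least $\frac{\delta R}{48}(1+|Z|/R)$. This compensates for it when $C_1$ is large.

The fourth contribution is
$$\delta\psi'bZ+\delta\psi\langle F_b(w),w\rangle\ge-\delta|Z|-C\delta.$$
It vanishes unless $|S-2R|\le4s$, in which case $S^2\ge3R^2$. Since $Z^2/(3R)\ge|Z|-3R/4$, the second summand in (19) is then at least $\delta(|Z|+R/4)$. This compensates for the fourth contribution and proves (i).

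*The run.* Start at $t_1=t_2=R$, with $w$ at the starting point of the trap. We show by induction over $p_0,q_0,p_1,\dots$ that the $w$-part of each query is that of the trap and that $|t_i-R|\le s/2$. At such a query $\chi=1$, $\chi'=0$, $\phi'=\psi'=1$ and $\nabla b=0$. Hence
$$\nabla_wH=\nabla V,\qquad\partial_{t_1}H=\delta(1+b),\qquad-\partial_{t_2}H=\delta(1-b).$$
The method reads $\partial_{t_1}H$ only at the points $p_k$, and $\partial_{t_2}H$ only at the points $q_k$. Both readings vanish for $k\ge k_0$, and they are at most $2\delta$ earlier. At the next query, therefore,
$$|t_i-R|\le2k_0\delta\max_{l,j}\sup_n|a_n^{lj}|\le s/2,$$
because $k_0\omega\le c$. This closes the induction, and (T2) gives (ii). $\square$

*Proof of Proposition 4.5.* Given $\eta\le C_0/L$, choose a multiple $P$ of $d$ with $c\eta L/2\le\omega\le c\eta L$, where $c$ is small enough for the preceding lemmas. Apply Lemma A.4 to the trap of Lemma A.3(b), obtaining $H$ and a starting point $z_0$. Put $r=D/\|z_0\|$ and
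$$\tilde H(z)=\frac{r^2}\eta H(z/r).$$
Then $(\tilde H,rz_0)\in\mathcal M(L,D)$, and its run with step $\eta$ is $r$ times the run on $H$. Its residuals are at least
$$\frac{r\omega}\eta\ge\frac{cLD}{1+\sigma/(\omega s)}.$$
For this trap $\sigma/(\omega s)\le C(1+\ell_+/\omega)$, which gives the first bound.

For a method that is not synchronized, use Lemma A.3(a) instead, with $c_*$ in place of $c$. Then $\sigma/(\omega s)\le C_*$, which gives the second bound.

Finally, the iterates $z_k$ of (5) are also generated by kernels. Before rescaling, (14) shows that their $(u,v)$-parts have norm $\sqrt2+O(\omega)$. At such points the $(u,v)$-gradient of (18) differs from that of $\lambda\operatorname{Re}(\bar uv)$ by at most a constant times $\omega^2$. Hence $\|F_H(z_k)\|\ge\omega$ as well. $\square$
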